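# Cluster sizes determine the optimal rate of hierarchical optimization with projected estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the hierarchical algorithm of Guo, Wen, Mao, Li, and Song (2017) can be accelerated within its own architecture. Clusters of $n_1,\dots,n_m$ agents act in turn, every agent projects onto a common convex set before it communicates, and gradients are not exchanged. Suppose that there are $N\ge2$ agents with $\beta$-smooth convex costs, that the gradients are bounded by $L$ on the set, and that the initial distance to a solution is at most $R$. We prove that the best worst-case error of a linear-span algorithm of this kind after $K\ge\beta R/L$ cycles, in unrestricted dimension, is of order

$$\frac{N\beta R^2}{K^2}+\frac{LR\sqrt{n_1^2+\dots+n_m^2}}{K}.$$

Thus $m$ equal clusters improve the leading term of the best synchronous algorithm in this class by a factor of order $\sqrt m$, and by no more. The rate is attained by a new deterministic algorithm that pairs each agent with a virtual agent stepping in the opposite direction. We also obtain the optimal leading term for strongly convex costs. If the order of the clusters is free and every $n_i\ge2$, it is optimal to leading order to activate cluster $i$ with frequency proportional to $n_i^{2/3}$.

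**Keywords:** Distributed optimization; Projected gradient; Sequential communication; Virtual agent; Complexity lower bound

## 1. Introduction

In many sensor and power networks, agents with private costs must agree on a decision in a common constraint set. The agents often form clusters, with fast links inside a cluster and slow links between clusters. Guo et al. (2017) designed a hierarchical algorithm for this situation. The agents of one cluster take projected gradient steps and average the results. Their leader corrects the average, in a way that can be attributed to virtual agents, and sends it to the next cluster. The estimates converge to an optimal solution under diminishing stepsizes.

Algorithms for such problems can be divided by what they transmit. Those of the first kind send gradients or unprojected vectors. For smooth strongly convex costs and a common constraint, they can converge linearly (Alghunaim, Ryu, Yuan, & Sayed, 2021; Alghunaim, Yuan, & Sayed, 2019).

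Algorithms of the second kind send only projected estimates and linear combinations of them. They include the synchronous method of Nedić, Ozdaglar, and Parrilo (2010) and the sequential method of Nedić and Bertsekas (2001), whose communication patterns Guo et al. combine. They also include methods with memory, such as PG-EXTRA (Shi, Ling, Wu, & Yin, 2015) and the primal–dual method of Lei, Chen, and Fang (2016).

The closest lower bounds address other settings. Qu and Li (2018) exclude linear convergence for a class of updates modeled on distributed gradient descent. Alghunaim et al. (2021) exclude it when the agents hold different nonsmooth terms. Their proof rests on Woodworth and Srebro (2016), who consider the average of $m$ Lipschitz convex functions with proximal oracles. There, deterministic algorithms need order $mLR/\varepsilon$ oracle calls, and only randomization lowers the leading term to order $\sqrt m\,LR/\varepsilon$.

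These results do not say what a hierarchy of clusters can achieve, and the last one suggests that a fixed sequential order gains nothing over synchronous communication. We show that it does gain when the costs are smooth and the constraint is common. Let $N=\sum_i n_i$ and $\nu=(\sum_i n_i^2)^{1/2}$. Our results concern algorithms of the second kind, as formalized in Definition 1, and smooth convex costs with bounded gradients.

1. A deterministic cyclic algorithm has error $O(N\beta R^2/K^2+\nu LR/K)$ after $K$ cycles (Theorem 1). Each agent uses one gradient and two projections per cycle.
2. For $N\ge2$ and $K\ge\beta R/L$, no cyclic algorithm of the class improves either term in unrestricted dimension, whatever its memory, stepsizes or leader corrections (Theorem 2). For $\mu$-strongly convex costs, reaching distance $\varepsilon$ takes $\Theta(\nu L/(N\mu\varepsilon))$ cycles as $\varepsilon\to0$.
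3. If every $n_i\ge2$ and the clusters may be activated in any order, the optimal error after $T$ activations is of order $LR(\sum_i n_i^{2/3})^{3/2}/T$ as $T\to\infty$ (Theorem 3). Random and adaptive orders do no better than a periodic one.

A synchronous system is a single cluster, for which $\nu=N$. For the same work per agent, the gain of the hierarchy in the leading term is therefore of order $N/\nu$. To our knowledge, neither this dependence on the cluster sizes nor its attainment in a deterministic order was known.

Several ingredients are borrowed. Learning a gradient from distorted differences comes from DIANA (Mishchenko, Gorbunov, Takáč, & Richtárik, 2019) and EF21 (Richtárik, Sokolov, & Fatkhullin, 2021). The acceleration follows the primal–dual scheme of Chen, Lan, and Ouyang (2014). Instances that reveal one coordinate at a time go back to Nesterov (2004), and Arjevani and Shamir (2015) split them among agents. The main additional tools are an inequality for two opposite projected steps, which telescopes along any route (Lemma 1), and a product of ordered cones adapted to the cluster sizes (Lemma 3).

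## 2. Problem formulation

Cluster $i\in\{1,\dots,m\}$ is a set $\mathcal A_i$ of $n_i\ge1$ agents, and agent $a$ holds a private cost $f_a:\mathbb R^n\to\mathbb R$. The agents solve

$$\min_{x\in X}\;F(x)=\sum_{i=1}^m\sum_{a\in\mathcal A_i}f_a(x),\tag{1}$$

where $X$ is compact and convex. We write $x^\star$ for a solution, $F^\star=F(x^\star)$, and $P_X$ for the Euclidean projection onto $X$. The agents share a feasible initial estimate, which we take as the origin.

**Assumption 1.** Each $f_a$ is convex, its gradient is $\beta$-Lipschitz on $\mathbb R^n$, and $\|\nabla f_a(x)\|\le L$ for all $x\in X$.

For $\beta\ge0$ and $L,R>0$, let $\mathcal P(\beta,L,R)$ be the set of problems, of any dimension, that satisfy Assumption 1 and have a solution with $\|x^\star\|\le R$.

**Definition 1.** An *estimate-exchange algorithm* runs in rounds, with one active cluster per round. Its public information is a linear subspace $S_t$, starting from $S_0=\{0\}$. Round $t$ has two steps.

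- Each agent $a$ of the active cluster produces finitely many estimates $P_X[q]$ with $q\in W_a(t)$. Here $W_a(t)$ is the smallest subspace that contains $S_{t-1}$ and is mapped into itself by $\nabla f_a$.
- $S_t$ is the smallest subspace that contains $S_{t-1}$ and these estimates and is mapped into itself by $P_X$.

After $T$ rounds the algorithm returns a point $\hat x\in S_T\cap X$. It is *cyclic* if the clusters are active in the order $1,\dots,m,1,\dots,m,\dots$, in which case $m$ rounds form a *cycle*.

**Remark 1.** The definition allows unlimited memory, gradient evaluations, communication of estimates, and projections of public vectors. The coefficients may be negative, random, or chosen with full knowledge of the problem. The restriction is that a private gradient becomes public only through a projection, in one parallel batch per round.

Every scheme built from local projected gradient steps, averaging and a linear correction by the leader is covered. With $m=1$, so are the synchronous methods of the second kind in Section 1, started from zero.

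## 3. Distributed optimization algorithm

### 3.1. Preliminaries

We use the standard inequality

$$\langle q-P_X[q],\,x-P_X[q]\rangle\le0\qquad(q\in\mathbb R^n,\ x\in X).\tag{2}$$

Two opposite steps from a point $w$ reveal their direction exactly if neither leaves $X$. The next lemma controls the part $r$ of the direction that the projections hide.

**Lemma 1.** *Let $w,d\in\mathbb R^n$ and $s>0$. Put*

$$u=P_X[w-sd],\quad v=P_X[w+sd],\quad \delta=v-u,\quad \omega=\frac{u+v}2,\quad r=d-\frac{\delta}{2s}.$$

*Then, for all $x,z\in X$,*

$$\Big\langle r+\frac{\omega-w}{s},\,z-x\Big\rangle\le\langle r,\delta\rangle+\frac{\|w-z\|^2-\|\omega-z\|^2}{s}.\tag{3}$$

**Proof.** We have $w-sd-u=w-\omega-sr$ and $w+sd-v=w-\omega+sr$. By (2),

$$\langle w-\omega-sr,\,x-u\rangle\le0,\qquad\langle w-\omega+sr,\,z-v\rangle\le0 .$$

Their sum is $s\langle r,z-x-\delta\rangle\le\langle\omega-w,\,x+z-2\omega\rangle$. Add $\langle\omega-w,z-x\rangle$ to both sides. The right side becomes

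$$2\langle\omega-w,z-\omega\rangle=\|w-z\|^2-\|\omega-z\|^2-\|\omega-w\|^2 .$$

Dropping the last term and dividing by $s$ gives (3). ∎

If each cluster starts from the average midpoint of its predecessor, the terms of (3) that contain $w$ and $\omega$ telescope. Their total then carries no factor $m$, which is the source of the gain.

### 3.2. The algorithm

The algorithm makes $K$ passes through the clusters, and cluster $i$ is active for $p_i\ge1$ rounds in each pass. When all $p_i=1$ it is cyclic and a pass is a cycle. Agent $a$ stores a point $y_a$ and an approximation $h_a$ of its gradient.

**Algorithm 1.** Choose $\sigma>0$ and $z_0\in X$. Set $\bar z_0=z_0$, $y_a=z_0$ and $h_a=0$. For $k=1,\dots,K$, put

$$\theta=\frac2{k+1},\qquad\tau=k\sigma,\qquad\eta=\frac{k^2}{K^2},\qquad s_i=\frac{\tau n_i}{p_i},$$

and perform the following steps.

*Step 1.* Set $w=z_{k-1}$ and $H=0$.

*Step 2.* For $i=1,\dots,m$, each agent $a\in\mathcal A_i$ evaluates $g_a=\nabla f_a((1-\theta)y_a+\theta z_{k-1})$. The cluster then repeats the following round $p_i$ times:

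$$u_a=P_X[w-s_i(g_a-h_a)],\qquad v_a=P_X[w+s_i(g_a-h_a)],\qquad\delta_a=v_a-u_a,\tag{4}$$

$$\hat g_a=h_a+\frac{\delta_a}{2s_i},\qquad h_a\leftarrow h_a+\frac{\eta\,\delta_a}{2s_i},\tag{5}$$

$$w\leftarrow\frac1{n_i}\sum_{a\in\mathcal A_i}\frac{u_a+v_a}2,\qquad H\leftarrow H+\frac1{p_i}\sum_{a\in\mathcal A_i}\hat g_a.\tag{6}$$

*Step 3.* The last leader computes

$$z_k=P_X\Big[\frac{2z_{k-1}+w-\tau H}{3}\Big],\qquad\bar z_k=(1-\theta)\bar z_{k-1}+\theta z_k.\tag{7}$$

*Step 4.* Let $\bar\delta_a$ be the mean of $\delta_a$ over the $p_i$ rounds of this pass. When $z_k$ reaches agent $a$ in the next pass, the agent first sets

$$y_a\leftarrow(1-\theta)y_a+\theta(z_k-\bar\delta_a),\tag{8}$$

with the value of $\theta$ from pass $k$. The output is $\bar z_K$.

**Remark 2.** The point $v_a$ is the estimate of a virtual agent whose corrected gradient is opposite to that of agent $a$. For $z_0=0$, every vector other than $g_a$ is a linear combination of projected points, so Algorithm 1 satisfies Definition 1.

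A cluster needs only the averages of $u_a$ and $v_a$, which finite-time consensus provides as in Guo et al. (2017). The leader can update $\sum_a h_a$ from these averages. Moreover, $H$ is a nonnegative combination of the differences $v_a-u_a$, hence a scalar multiple of the difference of two points of $X$. Every transmitted vector can therefore be feasible.

## 4. Convergence analysis

**Theorem 1.** *Let Assumption 1 hold and $\|z_0-x^\star\|\le R$. Put $\nu_p=(\sum_i n_i^2/p_i^2)^{1/2}$ and $\sigma=(8N\beta+K\nu_pL/R)^{-1}$. Then $\bar z_K\in X$ and*

$$F(\bar z_K)-F^\star\le\frac{24N\beta R^2}{K^2}+\frac{5\nu_pLR}{K}.\tag{9}$$

*In the cyclic case $\nu_p=\nu$.*

**Proof.** Feasibility follows from (7). Fix arbitrary vectors $c_a$. With $h_a$ and $y_a$ taken after the updates of pass $k$, define

$$E_k=\|z_k-x^\star\|^2,\qquad Q_k=\sum_i\frac{n_i}{p_i^2}\sum_{a\in\mathcal A_i}\|h_a-c_a\|^2,$$

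$$\Phi_k=\sum_a\big[f_a(y_a)+\langle c_a,\bar z_k-y_a\rangle\big]-F^\star .$$

Consider pass $k$ and put $\Delta=z_k-z_{k-1}$. Let $\sum'$ denote summation over its rounds and their active agents, with weight $1/p_i$ for cluster $i$. Thus $\sum'g_a=\sum_ag_a$, and $\sum'\hat g_a$ is the final value of $H$.

*Summation along the route.* Apply Lemma 1 to each pair (4), with $x=x^\star$ and $z=z_k$. Here $r=g_a-\hat g_a$. Multiply by $1/p_i$ and note that $1/(p_is_i)=1/(\tau n_i)$. Suppose that a round changes $w$ to $w'$, the mean of the midpoints $\omega_a$. Then

$$\frac1{\tau n_i}\sum_{a\in\mathcal A_i}(\omega_a-w)=\frac{w'-w}\tau,\qquad\frac1{n_i}\sum_{a\in\mathcal A_i}\|\omega_a-z_k\|^2\ge\|w'-z_k\|^2 .$$

Let $\hat H=H-(w-z_{k-1})/\tau$, using the final values of $H$ and $w$. Summing over the rounds gives

$$\Big\langle\sum_ag_a-\hat H,\,z_k-x^\star\Big\rangle\le{\sum}'\langle g_a-\hat g_a,\delta_a\rangle+\frac{\|\Delta\|^2}{\tau}.\tag{10}$$

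Equation (7) reads $z_k=P_X[z_{k-1}-\tau\hat H/3]$, so (2) yields

$$\langle\hat H,z_k-x^\star\rangle\le\frac3{2\tau}\big(E_{k-1}-E_k-\|\Delta\|^2\big).\tag{11}$$

*The gradient approximations.* If (5) changes $h_a$ to $h_a'$, expanding $\|h_a'-c_a\|^2$ shows that

$$\langle c_a-\hat g_a,\delta_a\rangle=\frac{s_i}{\eta}\big(\|h_a-c_a\|^2-\|h_a'-c_a\|^2\big)-\frac{2-\eta}{4s_i}\|\delta_a\|^2 .$$

Since $\eta\le1$ and $s_i\le\tau N$, convexity of the squared norm gives

$${\sum}'\langle c_a-\hat g_a,\delta_a\rangle\le\frac\tau\eta(Q_{k-1}-Q_k)-\frac1{4\tau N}\sum_a\|\bar\delta_a\|^2.\tag{12}$$

Put $M=\sum_a(\|\Delta\|^2+\|\bar\delta_a\|^2)$. Adding (10)–(12), we obtain

$$\sum_a\big[\langle g_a,z_k-\bar\delta_a-x^\star\rangle+\langle c_a,\bar\delta_a\rangle\big]\le\frac3{2\tau}(E_{k-1}-E_k)+\frac\tau\eta(Q_{k-1}-Q_k)-\frac{M}{4\tau N}.\tag{13}$$

*The costs.* Let $y_a'$ be the value assigned in (8). It differs by $\theta(\Delta-\bar\delta_a)$ from the point at which $g_a$ was evaluated. Apply the smoothness upper bound at that point, and bound the linearization by $f_a$ at $y_a$ and at $x^\star$. This gives

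$$f_a(y_a')\le(1-\theta)f_a(y_a)+\theta f_a(x^\star)+\theta\langle g_a,z_k-\bar\delta_a-x^\star\rangle+\beta\theta^2\big(\|\Delta\|^2+\|\bar\delta_a\|^2\big).$$

Also $\bar z_k-y_a'=(1-\theta)(\bar z_{k-1}-y_a)+\theta\bar\delta_a$. Hence $(\Phi_k-(1-\theta)\Phi_{k-1})/\theta$ is at most the left side of (13) plus $\beta\theta M$. Because $\theta\tau\le2\sigma$ and $8N\beta\sigma\le1$, we have $\beta\theta\le1/(4\tau N)$, and the terms in $M$ can be dropped. Multiplying by $k$,

$$\frac{k(k+1)}2\Phi_k-\frac{(k-1)k}2\Phi_{k-1}\le\frac3{2\sigma}(E_{k-1}-E_k)+\sigma K^2(Q_{k-1}-Q_k).$$

Summation over $k$ gives

$$\Phi_K\le\frac{3R^2}{\sigma K^2}+2\sigma Q_0 .$$

The iterates do not depend on the vectors $c_a$, so we may take $c_a=\nabla f_a(\bar z_K)$. Then $\Phi_K\ge F(\bar z_K)-F^\star$ by convexity, and $Q_0\le\nu_p^2L^2$. Substituting $\sigma$ and using $\sigma\le R/(K\nu_pL)$ proves (9). ∎

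**Corollary 1.** *Suppose in addition that $F$ is $N\mu$-strongly convex, and let $0<\varepsilon<R$. With restarts, the cyclic Algorithm 1 finds a feasible point within distance $\varepsilon$ of $x^\star$ in at most*

$$\Big(20\sqrt{\beta/\mu}+1\Big)\Big\lceil\log_2\frac R\varepsilon\Big\rceil+\frac{160\,\nu L}{N\mu\varepsilon}\tag{14}$$

*cycles.*

**Proof.** From a point within distance $\rho$ of $x^\star$, apply Theorem 1 with radius $\rho$ and $K=\lceil20\sqrt{\beta/\mu}+80\nu L/(N\mu\rho)\rceil$. Each term of (9) is at most $N\mu\rho^2/16$. Since $F(x)-F^\star\ge\frac{N\mu}2\|x-x^\star\|^2$ on $X$, the output is within distance $\rho/2$. Repeat for $\rho=R,R/2,\dots$ while $\rho>\varepsilon$. The reciprocals of these radii sum to at most $2/\varepsilon$, which gives (14). ∎

## 5. Lower bounds

### 5.1. An ordered cone

Fix an integer $D\ge1$ and divide the coordinates of $\mathbb R^{4D}$ into levels. For $l\le D$, level $l$ consists of coordinates $2l-1$ and $2l$. Level $D+1$ consists of the remaining $2D$ coordinates.

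Let $C$ be the cone of nonnegative vectors in which every entry of a level is at least every entry of the next level. Let $V_l$ be the subspace of vectors supported on levels $1,\dots,l$, so that $V_0=\{0\}$ and $V_l=\mathbb R^{4D}$ for $l>D$. Define

$$\zeta=\frac{(1,-1,\dots,1,-1,\,0,\dots,0)}{(2D)^{1/2}},\qquad e=\frac{(0,\dots,0,\,1,\dots,1)}{(2D)^{3/2}},\qquad\xi=\frac{(1,\dots,1)}{2(2D)^{3/2}},$$

where $\zeta$ is supported on the first $D$ levels and $e$ on the last. Direct calculation gives

$$\|e\pm\zeta\|\le\frac{\sqrt5}2,\qquad\langle e,\xi\rangle=\|\xi\|^2=\frac1{8D^2},\qquad\operatorname{dist}(\xi,V_D)=\frac1{4D}.\tag{15}$$

For $x\in C$ the last $2D$ entries sum to no more than the first $2D$, so $\langle e-\xi,x\rangle\le0$. Together with (15), this shows that $P_C[e]=\xi$.

Half of the agents in a group will pull along $e+\zeta$ and half along $e-\zeta$. Their sum depends only on $e$, but the alternating part prevents either half from reaching the last level quickly.

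**Lemma 2.** *Let $Y=\{x\in C:\|x\|\le\rho\}$. For every $l\ge0$, $v\in V_l$ and $t\in\mathbb R$,*

$$P_Y[v]\in V_l,\qquad P_Y[v+t(e\pm\zeta)]\in V_{l+1}.$$

**Proof.** Let $y=P_Y[q]$, and suppose that $y'\in Y$ is obtained from $y$ by setting some entries to zero. Then

$$0\ge\|y-q\|^2-\|y'-q\|^2=\|y-y'\|^2-2\langle q,y-y'\rangle .$$

Hence $\langle q,y-y'\rangle\le0$ forces $y=y'$. For $q=v$, set all levels beyond $l$ to zero. This proves the first claim, and the second when $t=0$.

Now let $q=v+t(e\pm\zeta)$ with $t\ne0$. We may assume $l<D$. On each level $j\in\{l+1,\dots,D\}$, the entries of $q$ are $\kappa$ and $-\kappa$, where $\kappa=|t|/\sqrt{2D}$. Call the corresponding entries of $y$ respectively $y_j^+$ and $y_j^-$, and let $y^+_{D+1}$ be the mean of $y$ on the last level.

Form $y'$ by setting to zero all entries beyond level $l$ except $y_{l+1}^+$. Then $y'\in Y\cap V_{l+1}$, and

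$$\langle q,y-y'\rangle\le\kappa\sum_{j=l+1}^{D}\big(y^+_{j+1}-y^-_j\big)\le0$$

because $y\in C$. Therefore $y=y'$. ∎

We now give a separate cone to each of several groups of agents. Let $\mathcal B_1,\mathcal B_2,\dots$ be disjoint nonempty sets of agents, each of even size, and let $D_1,D_2,\dots$ be positive integers. For a run of an algorithm, let $J$ be the set of indices $b$ such that the active cluster meets $\mathcal B_b$ in at most $D_b$ rounds. Put

$$\gamma_b=\frac{|\mathcal B_b|}{D_b},\qquad\Gamma^2=\sum_b\gamma_b^2,\qquad\Gamma_J^2=\sum_{b\in J}\gamma_b^2 .$$

**Lemma 3.** *Let $L,R,\mu>0$. There are two problems of dimension $4\sum_bD_b$ such that, for every run of every estimate-exchange algorithm, the following hold.*

*(a) The first has linear costs, belongs to $\mathcal P(0,L,R)$, and*
$$F(\hat x)-F^\star\ge\frac{LR\,\Gamma_J^2}{\sqrt{18}\,\Gamma}.$$

*(b) The second has quadratic costs with Hessian $\mu I$, satisfies Assumption 1 with $\beta=\mu$, and*
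$$\|x^\star\|=\frac{L\Gamma}{\sqrt{18}\,N\mu},\qquad\|\hat x-x^\star\|\ge\frac{L\Gamma_J}{6N\mu}.$$

**Proof.** Put $\lambda=2L/3$. For (a), replace $\mu$ by $0$ below. For (b), replace $R$ by $\lambda\Gamma/(\sqrt8N\mu)$.

Write $x=(x_b)_b$ with $x_b\in\mathbb R^{4D_b}$, and let $C_b,\zeta_b,e_b,\xi_b$ be the objects above for $D=D_b$. Define

$$X=\prod_b\{x_b\in C_b:\|x_b\|\le\rho_b\},\qquad\rho_b=\frac{R\gamma_b}{\Gamma},\qquad f_a(x)=\frac\mu2\|x\|^2-\lambda\langle\psi_a,x\rangle .$$

For $a\in\mathcal B_b$, the vector $\psi_a$ is supported on block $b$. It equals $e_b+\zeta_b$ there for half of the group and $e_b-\zeta_b$ for the other half. For agents in no group, $\psi_a=0$.

The set $X$ lies in the ball of radius $R$. Since $\Gamma\le N$, we have $\mu R\le\lambda/\sqrt8$ in both cases. The gradients on $X$ are thus bounded by $\lambda(1/\sqrt8+\sqrt5/2)\le L$.

Let $l_b(t)$ count the rounds up to $t$ whose active cluster meets $\mathcal B_b$, and let $V(t)=\prod_bV_{l_b(t)}$. We claim that $S_t\subset V(t)$, which is true for $t=0$. If it holds for $t-1$, then $V(t-1)+\mathbb R\psi_a$ contains $S_{t-1}$ and is mapped into itself by $\nabla f_a$, so it contains $W_a(t)$. The projection onto $X$ acts block by block. By Lemma 2, all estimates of round $t$ lie in $V(t)$, and $P_X$ maps $V(t)$ into itself. The claim follows. In particular, $\hat x_b\in V_{D_b}$ for every $b\in J$.

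The objective separates over the blocks:

$$F(x)=\sum_b\Big[\frac{N\mu}2\|x_b\|^2-\lambda|\mathcal B_b|\langle e_b,x_b\rangle\Big].$$

In case (a), the term of a block $b\in J$ vanishes at $\hat x_b$. At the feasible point $\rho_b\xi_b/\|\xi_b\|$ it equals $-\lambda\gamma_b\rho_b/\sqrt8$, by (15). The other blocks contribute nonnegative errors. Summing over $J$ proves (a).

In case (b), the term of block $b$ is minimized over $C_b$ at $\lambda|\mathcal B_b|\xi_b/(N\mu)$. This point has norm $\rho_b$, so it is $x_b^\star$, and $\|x^\star\|=R$. By (15), its distance from $V_{D_b}$ is $\lambda\gamma_b/(4N\mu)$. Summing the squares over $J$ proves (b). ∎

### 5.2. Cyclic order

**Theorem 2.** *Let the cluster sizes be arbitrary with $N\ge2$, and let $K\ge1$. In each part below there is a single problem on which the output of every cyclic estimate-exchange algorithm after $K$ cycles satisfies the stated bound.*

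*(a) For a problem in $\mathcal P(0,L,R)$,*
$$F(\hat x)-F^\star\ge\frac{\nu LR}{8K}.$$

*(b) For a problem whose costs have Hessian $\mu I$, with $\mu>0$, which satisfies Assumption 1 with $\beta=\mu$ and has $\|x^\star\|\le\nu L/(4N\mu K)$,*
$$\|\hat x-x^\star\|\ge\frac{\nu L}{11N\mu K}.$$

*(c) If $K\ge\beta R/L$, then for a problem in $\mathcal P(\beta,L,R)$,*
$$F(\hat x)-F^\star\ge\frac{N\beta R^2}{192K^2}.$$

**Proof.** *(a) and (b).* From each cluster with $n_i\ge2$, form a group of $2\lfloor n_i/2\rfloor$ agents with $D_b=K$. Pair the $m_1$ clusters of size one, possibly leaving one out, and give each pair $D_b=2K$. Every group belongs to $J$, and

$$K^2\Gamma^2=\sum_{i:\,n_i\ge2}\big(2\lfloor n_i/2\rfloor\big)^2+\lfloor m_1/2\rfloor .$$

For $n_i\ge2$ we have $(2\lfloor n_i/2\rfloor)^2\ge(n_i^2+1)/3$. Also $\lfloor m_1/2\rfloor\ge m_1/3$ unless $m_1=1$. In that case $N\ge2$ provides a larger cluster, whose surplus of $1/3$ accounts for the unpaired agent. Hence

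$$\frac{\nu}{\sqrt3K}\le\Gamma\le\frac\nu K,$$

and Lemma 3 gives both statements.

*(c).* This part adapts the split chain of Arjevani and Shamir (2015). Let $D=4K$ and $\alpha=R/\sqrt D$, and let $X$ be the ball of radius $R$ about the origin in $\mathbb R^D$. Let $\varphi$ be the differentiable convex function that equals $\beta t^2/4$ for $|t|\le\alpha/D$ and is affine on either side.

Consider the terms $\varphi(x_l-x_{l+1})$ for $0\le l<D$, where $x_0$ stands for the constant $\alpha$. List the agents in cluster order. The first $\lfloor N/2\rfloor$ receive the sum of the terms with even $l$, and the others receive the sum with odd $l$.

The terms of one cost involve disjoint coordinates. Each cost is therefore $\beta$-smooth, with gradient norm at most $\sqrt D\,\beta\alpha/(2D)=\beta R/(8K)\le L$. The minimum $F^\star=0$ is attained at $(\alpha,\dots,\alpha)\in X$.

Let $U_l$ be the span of the first $l$ coordinate vectors. The projection $P_X$ preserves every $U_l$. Gradients of the first type preserve $U_l$ for odd $l$, and those of the second type preserve it for even $l$.

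A cycle consists of clusters of the first type, at most one mixed cluster, and clusters of the second type. Each of these three stretches increases the least $l$ with $S_t\subset U_l$ by at most one. Thus $\hat x\in U_{3K}$ and $\hat x_D=0$. By Jensen's inequality,

$$F(\hat x)\ge\lfloor N/2\rfloor\,D\,\varphi(\alpha/D)\ge\frac N3\cdot\frac{\beta R^2}{4D^2}=\frac{N\beta R^2}{192K^2}.\qquad∎$$

**Corollary 2.** *Let $N\ge2$ and $K\ge\max\{1,\beta R/L\}$. Let $\mathcal E_K$ be the infimum, over cyclic estimate-exchange algorithms, of the worst-case value of $F(\hat x)-F^\star$ on $\mathcal P(\beta,L,R)$ after $K$ cycles. Then*

$$\frac1{200}\Big(\frac{N\beta R^2}{K^2}+\frac{\nu LR}K\Big)\le\mathcal E_K\le24\Big(\frac{N\beta R^2}{K^2}+\frac{\nu LR}K\Big).$$

**Proof.** The upper bound is Theorem 1. Theorem 2 gives $\nu LR/K\le8\mathcal E_K$ and $N\beta R^2/K^2\le192\,\mathcal E_K$, and we add these. ∎

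Similarly, Theorem 2(b) shows that the last term of (14) is optimal up to a constant factor as $\varepsilon\to0$.

**Remark 3.** A uniform smoothness bound is necessary for the gain. Taking $\beta=KL/R$ in Theorem 2(c) gives the lower bound $NLR/(192K)$ for differentiable convex costs with gradients bounded by $L$, however the agents are clustered.

**Remark 4.** Sharing gradients inside clusters does not change the leading order unless one cluster dominates $\nu$. Suppose that $m\ge2$ and that $W_a(t)$ is enlarged to be invariant under all gradient maps of the active cluster.

Relabel the clusters so that $n_1\ge n_2\ge\cdots$. Form group $b$ from $n_{2b}$ agents of cluster $2b-1$, which receive $e_b+\zeta_b$, and all agents of cluster $2b$, which receive $e_b-\zeta_b$. Take $D_b=2K$. Each cluster holds at most one distinct nonzero $\psi_a$, so the proof of Lemma 3 is unchanged. Since $K^2\Gamma^2=\sum_bn_{2b}^2$ lies between $\frac12\sum_{i\ge2}n_i^2$ and $\sum_{i\ge2}n_i^2$, Theorem 2(a) and (b) hold with $\nu$ replaced by $(\nu^2-\max_in_i^2)^{1/2}$.

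**Remark 5.** The lower bounds use dimensions that grow with $K$, and they concern algorithms that access $X$ through projections. An algorithm that is given a ball inside $X$ can send a scaled gradient as a feasible point. That amounts to exchanging gradients, and Definition 1 does not supply such a ball.

### 5.3. Arbitrary order

We finally count rounds instead of cycles and let the algorithm choose the active cluster.

**Theorem 3.** *Suppose that every $n_i\ge2$. Put $Z=\sum_in_i^{2/3}$ and let $T\ge2Z$ be an integer.*

*(a) There is a problem in $\mathcal P(0,L,R)$ on which every run of $T$ rounds of an estimate-exchange algorithm, with any fixed, random or adaptive order, satisfies*
$$F(\hat x)-F^\star\ge\frac{LRZ^{3/2}}{90\,T}.$$

*(b) Algorithm 1 with $z_0=0$, $p_i=\lceil n_i^{2/3}\rceil$, $K=\lfloor T/(2Z)\rfloor$ and $\sigma$ as in Theorem 1 uses at most $T$ rounds. On $\mathcal P(\beta,L,R)$ it satisfies*
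$$F(\bar z_K)-F^\star\le\frac{20\,LRZ^{3/2}}T+\frac{384\,N\beta R^2Z^2}{T^2}.$$

**Proof.** *(a).* Put $\pi_i=n_i^{2/3}/Z$. From cluster $i$ form a group of $2\lfloor n_i/2\rfloor\ge2n_i/3$ agents, with $D_i=\lceil2T\pi_i\rceil\le3T\pi_i$. Since $n_i^2/\pi_i^2=Z^3\pi_i$,

$$\frac{4Z^3\pi_i}{81T^2}\le\gamma_i^2\le\frac{Z^3\pi_i}{4T^2}.$$

A cluster outside $J$ is active in more than $2T\pi_i$ rounds, so $\sum_{i\in J}\pi_i\ge1/2$ in every run. Hence $\Gamma_J^2\ge2Z^3/(81T^2)$ and $\Gamma\le Z^{3/2}/(2T)$. Lemma 3(a) gives the bound, because $4/(81\sqrt{18})>1/90$.

*(b).* We have $\sum_ip_i\le2Z$, $\nu_p^2\le Z$ and $K\ge T/(4Z)$. Substitute these in (9). ∎

## 6. Illustrative examples

The table evaluates the quantities in Corollary 2 for three arrangements of $N=10^4$ agents. The last column is the gain over a synchronous system in the leading term, for the same number of rounds per agent and up to absolute constants.

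| Arrangement | $m$ | $\nu$ | $N/\nu$ |
|---|---|---|---|
| One cluster | 1 | 10000 | 1 |
| 100 clusters of 100 agents | 100 | 1000 | 10 |
| One cluster of 5000 agents and 2500 pairs | 2501 | about 5001 | about 2 |

The third arrangement has the most clusters but gains little, because its large cluster dominates $\nu$. It does benefit from unequal activation. After $T$ rounds, the coefficient of $LR/T$ is of order $m\nu\approx1.3\times10^7$ in cyclic order, and of order $Z^{3/2}\approx2.8\times10^5$ with the frequencies of Theorem 3.

## 7. Conclusion

For linear-span algorithms that exchange projected estimates, we have determined the optimal rate of cyclic multi-cluster optimization up to absolute constants. The result holds for smooth convex costs with bounded gradients, $N\ge2$, $K\ge\beta R/L$ and unrestricted dimension. The partition into clusters enters only through $\sum_in_i^2$, and the rate is attained in a deterministic order by adding one opposite virtual step per agent. The sharp constants, the range $K<\beta R/L$, and the rate in a fixed dimension remain open.
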